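# Maximum entropy fits can create signatures of criticality in neural populations with strictly local correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy models fitted to neural populations often have a specific heat that grows with population size and peaks near unit temperature. This effect has been traced to population-wide input and to random subsampling, which suggests that it should disappear when a locally correlated population is analysed in contiguous patches. Must it disappear?

Here we show that the fit alone can produce it. We construct a sheet of linear-nonlinear neurons with finite-range dependence whose true specific heat is bounded at every temperature. Its K-pairwise fit, computed from unlimited data on square patches, has a specific heat that grows linearly with population size, the fastest order possible, and a peak that converges to unit temperature. For sparse input noise we determine the growth rate to leading order. It has the form of the known law for infinite-range correlations, with a nearest-neighbour noise correlation in their place. The example contains deterministic cells, but linear growth survives output noise that vanishes sufficiently fast with population size. A second, engineered construction gives both signatures for maximum entropy models of any prescribed order of at least two, in a chain whose true specific heat is zero.

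## 1 Introduction

The thermodynamic evidence for criticality in the retina is obtained in three steps [1]. Populations of increasing size $n$ are selected from a recording, a K-pairwise maximum entropy model [2] is fitted to each, and the specific heat of the model is computed as a function of an artificial temperature $T$. The signatures of criticality are a peak that diverges with $n$ and the approach of this peak to $T=1$.

Nonnenmacher et al. [3] reproduced both signatures in a simulated feed-forward retina. For flat models, in which neurons are exchangeable, they derived a linear divergence whose rate is proportional to the correlation when that is weak. They identified two sources of the effect: correlations of infinite range, and random subsampling. When they removed both in simulations, the specific heat saturated. Latent-variable explanations [4–7] likewise rely on fluctuations shared across the population.

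The fitting step has also been suspected. Mastromatteo and Marsili [8] argued that distinguishable models accumulate near critical points, and observed a spurious second mode in fits to a fully connected point process. Di Carlo et al. [9] and Carcamo and Lynn [10] found that Curie–Weiss fits approach a first-order transition. The Curie–Weiss model, however, is the flat pairwise model, one of the two exceptions to linear divergence in [3]. Hegade [11] showed numerically, for up to 20 cells, that the peak depends on the order of the fitted model. To our knowledge, it has not been shown that the full K-pairwise fit can turn a bounded specific heat into a diverging one.

We here prove that it can, with unlimited data, without subsampling, and without any dependence beyond a fixed distance. The linear divergence of [3] thus extends to populations with neither of its proposed causes, and saturation under spatial sampling is not a general property of fitted models. We also show that no fixed order of interactions protects against the effect.

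## 2 Results

### 2.1 A local feed-forward population has bounded specific heat

For a distribution $P$ on the spike patterns $\mathbf x\in\{0,1\}^n$, let $P_T\propto P^{1/T}$. The specific heat is

$$c(T)=\frac1n\operatorname{Var}_{P_T}[\log P_T(\mathbf x)].$$

We write $c$ for the specific heat of the true distribution and $\hat c$ for that of its K-pairwise fit (Methods 3.1).

The stimulus is a checkerboard of independent fair pixels $a_v=\pm1$, $v\in\mathbb Z^2$. It reaches the population through two channels. The first carries $a_v$. The second carries $b_v=\sigma_va_v$, where $\sigma_v=-1$ marks a transmission error and $\sigma_v=1$ otherwise. Errors are independent of the stimulus. Each pixel has error probability $p$, and errors at horizontally or vertically adjacent pixels have correlation coefficient $r$.

There are two kinds of neuron and no lateral connections.

- **Threshold cells.** For each adjacent pair $vw$, each channel $s\in\{a,b\}$ and each of the four choices of signs, one cell fires when $\pm s_v\pm s_w>1$.
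- **Summing cells.** For each pixel, one cell fires with probability $1/(1+e^{-g(a_v+b_v)})$, independently given the input. Here $g>0$ is a fixed gain.

We record every cell whose receptive field lies in an $L\times L$ square, so $n=17L^2-16L$.

Our main example is *block noise*. Take a tiling of the plane by $2\times2$ blocks, together with its translate by $(1,1)$. Each block independently inverts its four pixels with probability $\eta$. Then

$$p=2\eta(1-\eta),\qquad r=1-\frac1{2(1-p)},$$

so $r\to1/2$ as $\eta\to0$. Two sets of cells are exactly independent if no block meets the receptive fields of both.

**Proposition 1.** *For block noise with $0<\eta\le1/(1+e^{8g})$, the true specific heat $c(T)$ is bounded, uniformly in $L$, on every compact subset of $(0,\infty)$.*

### 2.2 The fit to contiguous patches shows both signatures of criticality

An error at a pixel raises the conditional entropy of its summing cell by

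$$\gamma=g\tanh g-\log\cosh g>0 .$$

**Theorem 1.** *There are absolute constants $p_0,C_0>0$ with the following property. Let $g>0$, and let the errors have any distribution with*

$$0<p\le p_0,\qquad \frac{2C_0}{\log(1/p)}\le r<1 .$$

*(a) As $L\to\infty$, every limit point of $\hat c(1)/n$ has the form*

$$\Big(\frac{\gamma}{17}\Big)^2p(1-p)\,(r+\zeta),\qquad|\zeta|\le\frac{C_0}{\log(1/p)}. \tag{1}$$

*In particular, $\hat c(1)$ grows linearly with $n$.*

*(b) Uniformly on compact subsets of $(0,\infty)\setminus\{1\}$, $\hat c(T)/n\to0$. Hence, on any compact interval of positive temperatures containing $1$, the location of the maximum of $\hat c$ converges to $1$.*

Block noise with small $\eta$ satisfies the hypotheses of both results, so its signatures of criticality are created entirely by the fit. The discrepancy has the largest possible order, since every distribution has specific heat $O(n)$ (Methods 3.2). Some noise correlation is necessary. For $r=0$ the fit is the population with independent errors (Lemma 1), whose specific heat is bounded.

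For weakly correlated flat models, Nonnenmacher et al. found the rate $\rho\,\mu(1-\mu)\log^2\frac{1-\mu}{\mu}$, where $\mu$ is the firing probability and $\rho$ the population-wide correlation [3, eq. 4]. This is a covariance multiplied by a squared slope of the entropy. Equation (1) has the same form, with the nearest-neighbour covariance $rp(1-p)$ and the slope $\gamma/17$ per neuron. To leading order, the fit treats a local noise correlation as if it had infinite range.

### 2.3 The fit replaces local noise by global fluctuations

Why does this happen? Pairs of cells reveal the error rate and the correlation of adjacent errors. They reveal nothing about the correlation of distant errors, because the random stimulus masks it. The fit therefore describes the errors by a nearest-neighbour Ising model. That model can order while all distant pairs of cells remain uncorrelated, much as the product of two spin layers can order in the Ashkin–Teller model [12].

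The proof is guided by the following picture. At the observed rate of disagreement between neighbouring $\sigma_v$, entropy favours isolated errors. These account for an error rate of only about $p(1-r)$. The remainder, about $rp$, is supplied most cheaply by rare time bins in which almost the entire second channel is inverted. In such bins the summing cells fire at random, so the log-probability changes by an amount proportional to $n$.

The fitted couplings vary across the patch and are not known explicitly. We must also exclude fits in which a region of fixed area is inverted in every bin, which requires control of the entropy on the scale of the perimeter. We handle both problems by comparison with an Ising model whose boundary couplings are strengthened by a factor $3/2$ (S2 and S3).

### 2.4 Linear growth does not require infinite parameters

Because the threshold cells are deterministic, some patterns never occur, and the fit in Theorem 1 is a limit of K-pairwise models with diverging couplings. Output noise removes this degeneracy.

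**Theorem 2.** *Under the hypotheses of Theorem 1, flip each neuron independently with probability $\nu=\nu_L\in(0,1/2]$, where $L\nu\log(1/\nu)\to0$. Then the K-pairwise fit has finite parameters, and conclusion (a) still holds.*

The expected number of corrupted neurons per time bin may therefore grow, as long as it is $o(\sqrt n/\log n)$.

### 2.5 No fixed order of interactions prevents the artefact

Groups of four cells in our sheet do reveal the correlations of distant errors. One might therefore hope that fits of sufficiently high order are reliable. The *order-$k$ fit* matches the joint distribution of every set of $k$ neurons, together with the spike-count distribution.

**Theorem 3.** *For every $k\ge2$ there is a chain of identical finite modules of neurons, each driven by independent coins at its own position and the next, with the following properties on windows of $L$ modules.*

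*(a) The true specific heat is zero at every temperature.*

*(b) The order-$k$ fit has specific heat $(1+o(1))(\log3)^2L^2/(8n)$ at $T=1$. This grows linearly with $n$.*

*(c) The specific heat of that fit is bounded, uniformly in $L$, on compact subsets of $(0,\infty)\setminus\{1\}$.*

This population is engineered and has no output noise. Its activity obeys local constraints that admit a second family of solutions, which the data never visit and which no $k$ neurons can rule out. We hide this family using the secret-sharing technique of private circuits [13] and Chaum's secure sum [14]. As in Kittel's zipper [15], forbidden configurations make a transition possible in one dimension.

## 3 Materials and Methods

### 3.1 Maximum entropy fits

**Definition:** The K-pairwise fit $\hat P$ is the distribution of largest entropy that has the same firing rates, pairwise moments and distribution of $K=\sum_ix_i$ as the population. It is the fit of [1–3] for unlimited data and without regularisation.

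**Identifying the fit:** We use two standard facts [16]. First, the statistics of a distribution with full support are matched by a maximum entropy model with finite parameters. Second, suppose that all distributions with the prescribed statistics are supported on a set $\mathcal X$. If one of them has a log-probability that equals, on $\mathcal X$, an affine combination of the constrained features, then it is the fit.

### 3.2 Standard results

**Entropy inequalities:** We write $H$ for entropy and $D$ for relative entropy, with natural logarithms. For a function $f$ and an event $A$,

$$\mathbb E_qf\le D(q\|q_0)+\log\mathbb E_{q_0}e^f,\qquad q(A)\le\frac{D(q\|q_0)+\log2}{\log(1/q_0(A))}. \tag{2}$$

Counting patterns gives, for every $P$ on $\{0,1\}^n$,

$$P\big(-\log P(\mathbf x)>n\log2+t\big)\le e^{-t}. \tag{3}$$

In particular, specific heat is always $O(n)$.

**The square-lattice Ising model** [17,18]**:** Let $\mu^\pm$ be the plus and minus states at coupling $J$ and zero field. Under $\mu^+$, let $p_J$ be the probability of a minus spin and $\varepsilon_J$ the probability that two neighbours disagree. For large $J$, $\varepsilon_J$ is continuous and

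$$p_J=e^{-8J}\big(1+O(e^{-2J})\big),\qquad\varepsilon_J=2e^{-8J}\big(1+O(e^{-2J})\big). \tag{4}$$

Let $F(J,h)$ be the limiting log-partition function per site at field $h$. The function $F(\cdot,0)$ is differentiable, by Onsager's solution. For $J>0$ and $h\ne0$, $F$ is differentiable in $(J,h)$, because the Gibbs state is unique by the Lee–Yang theorem.

**Dobrushin's condition** [19]**:** The influence of one spin on another is the largest change, in total variation, that flipping the first causes in the conditional law of the second. If the influences on each of $M$ spins sum to at most $1/2$, then a function that changes by at most $B$ under single flips has variance at most $MB^2$.

## 4 Discussion

Earlier work explained signatures of criticality by features of the sampled population: shared fluctuations [4–7], or correlations made independent of population size by subsampling [3]. We showed that the fitting step is a separate source. This gives a rigorous instance, for the model class used on retinal data, of the concern raised in [8–10]. In our examples the fit reproduces every constrained statistic exactly, so checking those statistics cannot expose the problem. Neither longer recordings nor spatially ordered sampling remove it.

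The results have limits. They are asymptotic, and we have not estimated the population size at which the divergence becomes visible. Theorem 1 covers a broad class of sparse noise distributions, but it uses an exact symmetry of the stimulus and circuit. We have not proved divergence at a fixed positive rate of output noise, and we do not claim that this mechanism explains any existing recording. What the examples establish is that a linearly diverging fitted specific heat does not, without further assumptions, imply long-range dependence or a diverging specific heat in the data.

## References

1. Tkačik G, Mora T, Marre O, Amodei D, Palmer SE, Berry MJ, Bialek W. PNAS 112, 11508 (2015).
2. Tkačik G, Marre O, Amodei D, Schneidman E, Bialek W, Berry MJ. PLoS Comput Biol 10, e1003408 (2014).
3. Nonnenmacher M, Behrens C, Berens P, Bethge M, Macke JH. arXiv:1603.00097; PLoS Comput Biol 13, e1005718 (2017).
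4. Macke JH, Opper M, Bethge M. Phys Rev Lett 106, 208102 (2011).
5. Schwab DJ, Nemenman I, Mehta P. Phys Rev Lett 113, 068102 (2014).
6. Aitchison L, Corradi N, Latham PE. PLoS Comput Biol 12, e1005110 (2016).
7. Ngampruetikorn V, Nemenman I, Schwab DJ. arXiv:2309.13898.
8. Mastromatteo I, Marsili M. J Stat Mech, P10012 (2011).
9. Di Carlo L, Mignacco F, Lynn CW, Bialek W. Phys Rev Lett 137, 018401 (2026).
10. Carcamo DP, Lynn CW. arXiv:2609.09438.
11. Hegade NN. arXiv:2611.05336.
12. Ashkin J, Teller E. Phys Rev 64, 178 (1943).
13. Ishai Y, Sahai A, Wagner D. Private circuits: securing hardware against probing attacks. CRYPTO (2003).
14. Chaum D. J Cryptology 1, 65 (1988).
15. Kittel C. Am J Phys 37, 917 (1969).
16. Csiszár I. Ann Probab 3, 146 (1975).
17. Friedli S, Velenik Y. *Statistical Mechanics of Lattice Systems*. Cambridge University Press (2017).
18. Georgii HO. *Gibbs Measures and Phase Transitions*, 2nd ed. De Gruyter (2011).
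19. Föllmer H. A covariance estimate for Gibbs measures. J Funct Anal 46, 387 (1982).

---

# Supporting Information

Let $\Lambda$ be the square, $N=L^2$ its number of pixels and $\mathcal E$ its set of edges (adjacent pairs). Let $U$ be the fraction of pixels with $\sigma_v=-1$. An edge $vw$ *disagrees* if $\sigma_v\ne\sigma_w$. In the data this has probability

$$\varepsilon=2p(1-p)(1-r).$$

The letter $C$ denotes absolute constants. Constants $\kappa>0$, and those implicit in $O(\cdot)$ as $L\to\infty$, may depend on $p,r,g$. We take $p_0$ sufficiently small and $L$ sufficiently large.

## S1 The fit reduces to an Ising model for the errors

Write $y_v=\pm1$ for the state of a summing cell. The set $\mathcal X$ of patterns generated by arbitrary $(a,b,y)$ is in bijection with these triples. If the errors have law $q$, the population has law

$$P_q(\mathbf x)=2^{-N}q(\sigma)\prod_{v}\frac{e^{g y_v(a_v+b_v)/2}}{2(\cosh g)^{(1+\sigma_v)/2}},\qquad\mathbf x\in\mathcal X. \tag{5}$$

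Call the four threshold cells of one edge $vw$ and one channel $s$ a *group*. On $\mathcal X$, exactly one cell per group fires, and $s_v$, $s_w$ and $s_vs_w$ are linear functions of the group. Consequently $\sigma_v=a_vb_v$ and $\sigma_vσ_w=(a_va_w)(b_vb_w)$ are quadratic in $\mathbf x$.

Let $\Phi(\mathbf x)$ be the sum of two kinds of squares: each group's spike count minus one, and each difference between two readings of the same $s_v$ by different groups. Then $\Phi$ is a nonnegative, integer-valued quadratic polynomial with zero set $\mathcal X$.

Let $\bar{\mathbf x}$ be a nearest point of $\mathcal X$ to $\mathbf x$, at Hamming distance $d(\mathbf x)$. Then

$$d(\mathbf x)\le C\Phi(\mathbf x). \tag{6}$$

Indeed, assign arbitrary values to the pixels involved in nonzero terms of $\Phi$, and reset the groups that touch them.

**Lemma 1.** *The K-pairwise statistics of $P_q$ depend on $q$ only through $\mathbb E\sigma_v$ for $v\in\Lambda$ and $\mathbb E\sigma_v\sigma_w$ for $vw\in\mathcal E$. If a nearest-neighbour Ising model $\hat q$, with arbitrary finite fields and couplings, matches these moments, then the fit is $P_{\hat q}$.*

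*Proof.* Write $a_S=\prod_{v\in S}a_v$, and similarly for $b$ and $\sigma$. A threshold cell is a linear combination of terms $a_S$ or $b_S$, where $S$ is empty, a pixel or an edge. In first moments, and in products of two distinct cells, $y_v$ can be replaced by its conditional mean $\frac12(a_v+b_v)\tanh g$. Moreover,

$$\mathbb E\,a_Sa_{S'}=\mathbb E\,b_Sb_{S'}=\mathbf 1_{S=S'},\qquad\mathbb E\,a_Sb_{S'}=\mathbf 1_{S=S'}\,\mathbb E\sigma_S .$$

Given $\sigma$, the $y_v$ are independent and fair. Hence $K-2|\mathcal E|$ is binomial$(N,\frac12)$ for every $q$. This proves the first claim.

Any distribution with these statistics has $\mathbb E\Phi=0$ and is supported on $\mathcal X$. By (5), $\log P_{\hat q}$ is quadratic on $\mathcal X$, so Methods 3.1 gives the second claim. ∎

## S2 A mixture of two phases matches the data

By (4), we can choose a large $J$ with $\varepsilon_J=\varepsilon$. It satisfies $J\ge\frac19\log(1/p)$. If $C_0$ is large enough, then

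$$p_J\le\tfrac\varepsilon2(1+C/J)\le p(1-r)(1+C/J)\le p .$$

Some mixture of $\mu^+$ and $\mu^-$ therefore has error probability $p$ and disagreement probability $\varepsilon$. Let $\mu$ be its marginal on $\Lambda$. By Lemma 1, $P_\mu$ has exactly the statistics of the data.

Let $R$ be the ring of the $4L-4$ boundary pixels. Our reference model is

$$q_0(\sigma)\propto\exp\Big(\sum_{vw\in\mathcal E}J_{vw}\sigma_v\sigma_w\Big),$$

with $J_{vw}=3J/2$ on edges along $R$ and $J_{vw}=J$ elsewhere.

**Contours.** A *contour* $\Gamma$ is a minimal edge cut of $\Lambda$, or equivalently a simple cycle of the planar dual. Let $S(\Gamma)$ be its smaller side, with ties broken arbitrarily. At most $C^\ell$ contours of length $\ell$ contain a given edge. Also,

$$|S(\Gamma)|\le\min(|\Gamma|^2,L^2)\le L|\Gamma|. \tag{7}$$

This is clear if $|\Gamma|\ge L$. Otherwise some row and some column contain no edge of $\Gamma$. All such rows and columns lie on one side, so the other side lies in the intersection of at most $|\Gamma|$ rows with at most $|\Gamma|$ columns.

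The disagreeing edges of $\sigma$ form a cut, and hence an edge-disjoint union of contours. We fix one such decomposition for each $\sigma$. Then $\sigma$ is constant outside the union of the sets $S(\Gamma)$. If all edges of a contour $\Gamma$ disagree, flipping $S(\Gamma)$ makes them agree, affects no other edge, and multiplies $q_0$ by $\exp(2\sum_{vw\in\Gamma}J_{vw})$. This is Peierls' argument.

**Lemma 2.** $D(\mu\|q_0)\le C\varepsilon L+C$.

*Proof.* By convexity and spin-flip symmetry, it suffices to treat the marginal of $\mu^+$. Given the spins on $R$, the interior has the same law under $\mu^+$ and $q_0$. The relative entropy therefore equals

$$-H_{\mu^+}(\sigma_R)-\mathbb E_{\mu^+}\log q_0(\sigma_R).$$

With $\mu^+$-probability at least $1-4p_J$, all four neighbours of a given spin are plus. The spin is then minus with probability $1/(1+e^{8J})$. Since conditioning reduces entropy,

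$$H_{\mu^+}(\sigma_R)\ge|R|\,(1-4p_J)\,\frac{8J}{1+e^{8J}}. \tag{8}$$

Flipping a ring spin changes $\log q_0$ by at most $2(\frac32J+\frac32J+J)=8J$. Hence

$$-\mathbb E_{\mu^+}\log q_0(\sigma_R)\le8Jp_J|R|-\log q_0(\sigma_R\equiv1). \tag{9}$$

To bound the last term, examine the ring edges in order. A contour containing one ring edge contains at least two. By Peierls' argument, the probability that a ring edge $e$ disagrees, given that the earlier ones agree, is thus at most

$$\sum_{\Gamma\ni e}e^{-2J(|\Gamma|+1)}.$$

Only the four corner contours have length below $3$. The sum is therefore at most $Ce^{-8J}$ for all but eight edges, and at most $1/2$ for those. Since the two constant ring configurations are equally likely,

$$-\log q_0(\sigma_R\equiv1)\le Ce^{-8J}L+C.$$

By (4), the term $8Jp_J|R|$ in (9) exceeds the bound in (8) by at most $CJe^{-10J}L\le C\varepsilon L$. Adding the estimates proves the lemma. ∎

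## S3 The error fraction fluctuates macroscopically

**Lemma 3.** *Let $q=q_L$ be laws with $D(q\|q_0)\le C\varepsilon L$ for large $L$. Suppose that $\mathbb E_qU\to p$, and that the expected fraction of disagreeing edges tends to $\varepsilon$. Then*

$$\limsup_{L\to\infty}\big|\operatorname{Var}_qU-rp(1-p)\big|\le C\varepsilon/J .$$

*Proof.* By Peierls' argument, any given edge-disjoint contours $\Gamma_i$ all occur with $q_0$-probability at most $\prod_ie^{-2J|\Gamma_i|}$. For $\phi\ge0$, expand the product of $1+(e^{\phi(\Gamma)}-1)$ over the contours of $\sigma$. This gives

$$\log\mathbb E_{q_0}\exp\Big(\sum_{\Gamma\text{ of }\sigma}\phi(\Gamma)\Big)\le\sum_\Gamma\big(e^{\phi(\Gamma)}-1\big)e^{-2J|\Gamma|}. \tag{10}$$

*Long contours.* Let $Y$ be the total length of the contours longer than $\log L$. Take $\phi=J|\Gamma|$ on these and $\phi=0$ otherwise. The right side of (10) is at most $2N\sum_{\ell>\log L}(Ce^{-J})^\ell\le1$. By (2),

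$$\mathbb E_qY/L\le C\varepsilon/J+o(1). \tag{11}$$

*Short contours.* Let $A$ be the sum of $|S(\Gamma)|$ over the remaining contours. Take $\phi=L^{-1/2}|S(\Gamma)|$ on these and $\phi=0$ otherwise. By (7), $\phi$ is uniformly $o(1)$. Apart from $O(L)$ contours containing a ring edge, those of length at most $4$ surround a single interior pixel. The right side of (10) is therefore at most

$$L^{-1/2}N\big(e^{-8J}+Ce^{-10J}+o(1)\big).$$

Set $\alpha=e^{-8J}+2Ce^{-10J}$, with the same $C$. Markov's inequality gives $q_0(A>\alpha N)\le e^{-\kappa L^{3/2}}$. By (2), $q(A>\alpha N)\to0$.

*The variance.* Let $m=\min(U,1-U)$. By (7), $m\le\alpha+Y/L$ with $q$-probability tending to one. On this event,

$$(1-\alpha)m-Y/L\;\le\;m(1-m)\;\le\;\alpha+Y/L .$$

Every disagreeing edge touches a minority spin, so there are at most $4Nm$ such edges. Hence $\mathbb E_qm\ge\varepsilon/2-o(1)$. Also $|\alpha-\varepsilon/2|\le C\varepsilon/J$ by (4). Since $m(1-m)=U(1-U)$, (11) yields

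$$\big|\mathbb E_q[U(1-U)]-\varepsilon/2\big|\le C\varepsilon/J+o(1).$$

Finally, $\operatorname{Var}_qU=p(1-p)-\mathbb E_q[U(1-U)]+o(1)$, and $p(1-p)-\varepsilon/2=rp(1-p)$. ∎

## S4 Specific heat of the fit

### S4.1 Unit temperature: proof of Theorems 1(a) and 2

We treat $\nu=0$ and $\nu>0$ together. Let $P_\mu^\nu$ be $P_\mu$ with output noise. The K-pairwise statistics after noise are determined by those before it, so $P_\mu^\nu$ has the same statistics as the fit $\hat P$. Independent flips cannot reduce entropy, and hence

$$H(\hat P)\ge H(P_\mu^\nu)\ge H(P_\mu). \tag{12}$$

For $\nu>0$ the data have full support, so the fitted parameters are finite.

**Comparison with the reference model.** With $0^0=1$, define

$$W(\mathbf x)=P_{q_0}(\bar{\mathbf x})\,\nu^{d(\mathbf x)}(1-\nu)^{n-d(\mathbf x)} .$$

The image of $W$ under $\mathbf x\mapsto\bar{\mathbf x}$ is at most $P_{q_0}$ pointwise. In particular, $W$ has total mass at most one.

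By S1, there is a quadratic polynomial $G$ that equals $\log P_{q_0}$ on $\mathcal X$ and changes by $O(1)$ when one neuron flips. For $\nu>0$, (6) gives a constant $B=O(1)$ with

$$\log W\ge G-B\log(1/\nu)\,\Phi-2n\nu .$$

The right side is quadratic, so it has the same mean under $\hat P$ and $P^\nu_\mu$. That mean is

$$\mathbb E_{P_\mu}G-O\big(n\nu\log(1/\nu)\big)=\mathbb E_{P_\mu}G-o(L).$$

For $\nu=0$, we have $\mathbb E_{\hat P}\log W=\mathbb E_{P_\mu}G$ directly. In either case, (12) and Lemma 2 give

$$\mathbb E_{\hat P}\log(\hat P/W)\le D(P_\mu\|P_{q_0})+o(L)=D(\mu\|q_0)+o(L)\le C\varepsilon L . \tag{13}$$

Let $\bar P$ be the law of $\bar{\mathbf x}$ under $\hat P$, and let $q$ be the law of its errors. By the log-sum inequality,

$$D(q\|q_0)\le D(\bar P\|P_{q_0})\le C\varepsilon L.$$

On $\mathcal X$, the numbers of errors and of disagreeing edges are given by quadratic polynomials that change by $O(1)$ per flip. Moreover $\mathbb E_{\hat P}d\le C\,\mathbb E_{\hat P}\Phi=O(n\nu)=o(N)$. Their means under $q$ therefore equal those of the data up to $o(N)$, and Lemma 3 applies to $q$.

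**The log-probability follows the error fraction.** The negative part of $\log(\hat P/W)$ has mean at most $\mathbb E_{\hat P}[W/\hat P]\le1$. With (13) and the bound on $\mathbb E_{\hat P}d$, this gives

$$\mathbb E_{\hat P}\big|\log\hat P(\mathbf x)-\log P_{q_0}(\bar{\mathbf x})\big|=O(L). \tag{14}$$

Consider (5) under $P_{q_0}$. Given $\sigma$, the summing cells contribute independent bounded terms to $-\log P_{q_0}$, with total mean $N(\log2-\gamma+\gamma U)$. Hoeffding's inequality applies to them. Also,

$$N^{-1}\log\mathbb E_{q_0}e^{t\sum_{\mathcal E}\sigma_v\sigma_w}\to F(J+t,0)-F(J,0),$$

and the limit is differentiable at $t=0$. By Chernoff's bound, $N^{-1}\log q_0(\sigma)$ concentrates at a constant, exponentially in $N$. There is thus a constant $s_0$ such that, for each $\delta>0$,

$$P_{q_0}\Big(\big|-N^{-1}\log P_{q_0}-s_0-\gamma U\big|>\delta\Big)\le e^{-\kappa(\delta)N}.$$

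By (2), this event has $\bar P$-probability tending to zero. By (14),

$$-N^{-1}\log\hat P(\mathbf x)-s_0-\gamma U(\bar{\mathbf x})\to0$$

in probability, and by (3) also in mean square. Since $n/N\to17$,

$$\hat c(1)/n=(\gamma/17)^2\operatorname{Var}_qU+o(1).$$

Lemma 3 and the bound $\varepsilon/J\le18\,p(1-p)/\log(1/p)$ give (1). ∎

### S4.2 Other temperatures: proof of Theorem 1(b)

Here $\nu=0$. Since $\mu$ has full support, an Ising model $\hat q$ with finite parameters $\hat h_v,\hat J_{vw}$ matches its moments. By Lemma 1, $\hat P=P_{\hat q}$. Moment matching and Lemma 2 give

$$D(\mu\|\hat q)=D(\mu\|q_0)-D(\hat q\|q_0)=O(L).$$

**The fitted parameters are nearly uniform.** Put

$$\delta_v=|\hat h_v|+\sum_{w:\,vw\in\mathcal E}|\hat J_{vw}-J| .$$

Colour $\Lambda$ as a chessboard. Under $\hat q$, spins of one colour are independent given the other colour. The chain rule and subadditivity of entropy then show that $D(\mu\|\hat q)$ is at least the sum, over either colour, of the mean conditional relative entropies of single spins.

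Under $\mu$, the conditional law of $\sigma_v$ corresponds to a field in $[-4J,4J]$, which equals $J\sum_w\sigma_w$ if $v\notin R$. For some configuration of the neighbours, the field under $\hat q$ differs from $J\sum_w\sigma_w$ by exactly $\delta_v$. Every such configuration has $\mu$-probability at least $\kappa$. The relative entropy between spins with fields $t\in[-4J,4J]$ and $t+\delta$ is

$$\log\cosh(t+\delta)-\log\cosh t-\delta\tanh t\ge\kappa\min(\delta^2,|\delta|).$$

On $R$ the difference of fields is at least $\delta_v-8J$, which costs $O(L)$ in total. Thus $\sum_v\min(\delta_v^2,\delta_v)=O(L)$. By Cauchy–Schwarz, $\sum_v\delta_v=O(L^{3/2})$. Uniformly in $\sigma$, therefore,

$$\log\hat q(\sigma)=J\sum_{\mathcal E}\sigma_v\sigma_w-NF(J,0)+o(N). \tag{15}$$

**Temperature acts as a field.** Let $\beta=1/T$ and

$$h(\beta)=\tfrac12\big(\log\cosh\beta g-\beta\log\cosh g\big).$$

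By strict convexity of $\log\cosh$, $h(\beta)\ne0$ for positive $\beta\ne1$. Summing the $\beta$-th power of (5) over $a$ and $y$ at fixed $\sigma$ gives

$$4^{N(1-\beta)}\,q(\sigma)^\beta\exp\Big(h(\beta)\sum_v(1+\sigma_v)\Big). \tag{16}$$

With (15), it follows that

$$N^{-1}\log\sum_{\mathbf x}\hat P(\mathbf x)^\beta\;\to\;(1-\beta)\log4+h(\beta)-\beta F(J,0)+F\big(\beta J,h(\beta)\big).$$

The convergence is locally uniform by convexity, and the limit is differentiable at every positive $\beta\ne1$. For any sequence $\beta_L\to\beta\neq1$, Chernoff's bound then shows that $N^{-1}\log\hat P$ converges in probability to a constant under $\hat P_{1/\beta_L}$. It is uniformly bounded on $\mathcal X$ by (5) and (15), so its variance tends to zero. As the sequence was arbitrary, $\hat c(T)/n\to0$ uniformly on compact sets avoiding $1$. ∎

## S5 The true specific heat is bounded: proof of Proposition 1

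For each block meeting $\Lambda$, let $\xi_B=-1$ if it inverts its pixels and $\xi_B=1$ otherwise. Then $\sigma_v=\xi_B\xi_{B'}$, where $B,B'$ are the two blocks containing $v$. The blocks form a connected graph of degree at most four whose edges are the pixels, so $\sigma$ determines $\xi$ up to a global sign. Hence

$$q(\sigma)\propto\cosh(\theta M),\qquad M=\sum_B\xi_B,\qquad\theta=\tfrac12\log\frac{1-\eta}\eta\ge4g .$$

Let $\beta$ range over a compact subset of $(0,\infty)$. Under $P_T$, given $\sigma$, the summing cells contribute independent bounded terms to $\log P$, with total variance $O(N)$. The conditional mean of $\log P$ is $\log\cosh(\theta M)$ plus an affine function of $\sum_v\sigma_v$. It is thus an even function $f(\xi)$ that changes by $O(1)$ under single flips. It remains to bound its variance.

By (16), we may compute this variance under the law of $\xi$ proportional to $\cosh(\theta M)^\beta e^{h(\beta)\sum_v\sigma_v}$. The ratio $\cosh^\beta(t)/\cosh(\beta t)$ is bounded above and below. This law therefore has bounded density with respect to the symmetrisation of

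$$\pi(\xi)\propto\exp\Big(\beta\theta M+h(\beta)\sum_v\sigma_v\Big).$$

Since $f$ is even, its variance is $O(\operatorname{Var}_\pi f)$.

Now $|h(\beta)|\le\beta g/2\le\beta\theta/8$. Every local field under $\pi$ is therefore at least $t=\beta\theta/2$. The influences on each spin sum to at most

$$\frac{4|h(\beta)|}{\cosh^2t}\le\frac t{1+t^2}\le\frac12 .$$

Dobrushin's condition gives $\operatorname{Var}_\pi f=O(N)$. ∎

## S6 Fits of arbitrary order: proof of Theorem 3

**Constraints.** Module $i$ has four secret bits $\tau_i,f_i,s_i,s_i'$ and $k$ public bits $o_{i1},\dots,o_{ik}$. They satisfy, modulo 2,

$$\tau_i+\tau_{i+1}=0,\qquad\tau_if_i=0,\qquad s_i+\tau_is_i=0,\qquad s_i'+\tau_is'_i=0,\qquad f_i+\sum_jo_{ij}=0 .$$

A window consists of $L$ modules and the $L-1$ equations linking them. There are two families of solutions:

- $\tau\equiv0$ and $s\equiv s'\equiv0$, with the $f_i$ free.
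- $\tau\equiv1$ and $f\equiv0$, with the $s_i$ and $s_i'$ free.

Write each secret as a sum of $2k+1$ bits, its *shares*. Each equation then expands to $m_1+\dots+m_t=0$ with $t>k$, where each term is a share, a product of two shares or a public bit. For each equation, introduce a *mask* bit $\omega_{jj'}$ for each unordered pair of terms. Replace the equation by the $t$ *checks*

$$m_j=\sum_{j'\ne j}\omega_{jj'} .$$

On a connected graph, prescribed parities at the vertices can be realised by edge bits exactly when they sum to zero, and the number of realisations is then constant. The checks are therefore solvable exactly when the equation holds, with a constant number of solutions.

Now fix at most $k$ checks of a satisfied equation, and apply the same fact to the complete graph on the remaining terms. Every assignment of the masks in the fixed checks that satisfies them has the same number of extensions. In a uniformly random solution, these masks are therefore uniform subject only to the fixed checks.

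**Neurons.** For each check and each satisfying assignment of its bits, one neuron fires when that assignment occurs. Thus $K$ is constant, $n$ is asymptotically proportional to $L$, and every share, mask and public bit is a linear function of the neurons.

Call a pattern *valid* if one neuron fires per check and the checks agree on their common bits. As in S1, the valid patterns form the zero set of a nonnegative quadratic polynomial. Each admissible assignment of the secrets corresponds to the same number of valid patterns.

**Data.** Set $\tau=s=s'=0$, and draw the public bits as independent fair coins, which determines $f$. Draw the shares and masks uniformly subject to the constraints. Each module then depends only on coins at its own position and the next. All patterns that occur are equally likely, which proves (a).

**The fit.** Let $Z$ be the number of modules with $f_i=1$, and let $Q(\mathbf x)\propto z^{Z}$ on all valid patterns. The two families have total weights proportional to $(1+z)^L$ and $4^L$. Choose the unique $z=z_L>0$ with

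$$Q(f_i=1)=\frac z{1+z}\cdot\frac{(1+z)^L}{(1+z)^L+4^L}=\frac12 . \tag{17}$$

Any $k$ neurons involve at most $k$ checks, and hence at most $2k$ shares and at most $k$ public bits. Given all secrets and public bits, these shares are independent and fair, and the masks involved are uniform subject to these checks. This holds both in the data and under $Q$. In both cases, therefore, the law of the $k$ neurons is the same function of the law of at most $k$ public bits.

Any $k$ public bits are independent and fair in the data. The same holds under $Q$, because proper subsets of a module's public bits are uniform and independent across modules given $f$, and a full set has a fair parity by (17). Hence $Q$ matches all statistics of order $k$, as well as the spike count.

Every distribution with these statistics is supported on valid patterns. There, $\log Q$ is a polynomial of degree at most $k$, since each $f_i$ is a function of $k$ public bits. By Methods 3.1, $Q$ is the order-$k$ fit.

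**Specific heat.** The expression in (17) increases with $z$. Its limit is $0$ for $z<3$ and exceeds $3/4$ for $z>3$. Hence $z_L\to3$ and $Q(\tau\equiv0)\to2/3$.

Given $\tau\equiv0$, $Z$ is binomial with success probability tending to $3/4$. Otherwise $Z=0$. Therefore

$$\operatorname{Var}_Q[\log Q]=(\log z_L)^2\operatorname{Var}_QZ\sim(\log3)^2\cdot\frac23\cdot\frac13\cdot\Big(\frac{3L}4\Big)^2=\frac{(\log3)^2L^2}8 ,$$

which proves (b).

At temperature $T$, $z_L$ is replaced by $z_L^{1/T}$. On compact sets avoiding $T=1$, this stays bounded away from $3$ for large $L$, so one family has exponentially small probability. Then $\operatorname{Var}Z=O(L)$ uniformly, which proves (c). ∎
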